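# Copying before Collapse in Generative Diffusion and the Sphere Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Diffusion Model (DM) driven by the empirical score of $P=e^{\alpha N}$ points in $N$ dimensions commits to one training point at the collapse time $t_c$. Below a second time $t_n$, its samples are closer to the training set than held-out data are. Under a monotonicity condition, $t_n$ is the generalization time $t_g$ of the Random Energy Model (REM) formalism, for which Achilli et al. found $t_g<t_c$ on hidden manifolds. We ask whether $t_n\le t_c$ holds for every data distribution. We prove that it does **if and only if Minkowski's bound for sphere packings is exponentially tight**, that is, if and only if the optimal packing density is $\Delta_N=2^{-N+o(N)}$. More precisely, with $\kappa=\limsup N^{-1}\log(2^N\Delta_N)$, the largest possible ratio $t_n/t_c$ lies between $e^{2\kappa}$ and $(1+\sqrt{2\kappa})^4$. Unconditionally, we prove $t_n\le t_c$ for log-concave data and for all data with a self-averaging, differentiable REM generating function. For arbitrary data we prove $t_n\le\frac74t_c$, and that copying always comes after the onset of traps.

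## 1 Introduction

Diffusion models generate data by reversing a noising process [2]. When the score is computed exactly from a training set, the reverse process undergoes a collapse transition, after which each trajectory is tied to one training point. Biroli et al. [3] located this transition through the REM, and Refs. [5, 6] developed its information-theoretic form. In applications, memorization is usually detected in another way, by comparing the distances from generated and from held-out samples to the training set [8]. Merger and Goldt [7] base a local theory of memorization on the corresponding coverage exponent.

Our starting point is the work of Achilli, Ambrogioni, Lucibello, Mézard and Ventura [1] on the Hidden Manifold Model (HMM). They compute an onset time $t_o$, the collapse time $t_c$, and the time $t_g$ that minimizes the Kullback–Leibler (KL) divergence from the target. For linear and tanh manifolds they find $t_g<t_c<t_o$. Biroli and Mézard [4] had placed the optimal bandwidth of a kernel estimator below a glass transition, under a condition on a rate function. That transition concerns a clean test point and differs from $t_c$.

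On the condensed branch of these computations, $t_g$ is the squared distance per dimension $t_n$ from a fresh sample to the training set. The observed order thus says that a DM collapses first and visibly copies later. *Is this a property of the data model, or a law of diffusion?* For arbitrary data, the standard argument of resampling from the posterior (see [9]) loses a factor 2 in time. We show that removing the factor entirely is equivalent to a classical open statement about sphere packings.

The paper proceeds as follows.

- Sections 2 and 3 define the data, the packing exponent and the times. Section 4 states the hypothesis behind the REM formalism.
- Section 5 proves the equivalence, in two steps.
  1. An exact identity reduces arbitrary data to data with a minimum distance.
  2. An averaging lemma of Betke, Henk and Wills [11], combined with a peeling argument, bounds the entropy left in the posterior.
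- Section 6 proves $t_n\le t_c$ unconditionally within the REM formalism and for log-concave data. It also shows when $t_g=t_n$, and that this can fail.

The closest work in coding theory is that of Kougang-Yombi and Hązła [10]. They ask how much random noise a $q$-ary code of given distance must correct, and note that codes beating the Gilbert–Varshamov bound fail below their distance. This is the analogue of our easy direction. We have not found the converse in the literature.

## 2 Modeling the Data

A *data model* is a sequence of probability measures $p_0$ on $\mathbb R^N$ with second moment $O(N)$. We write $X,X'$ for independent samples of $p_0$, $\omega$ for an independent standard Gaussian vector, and $B(x,r)$ for a closed ball. For the HMM, $X=g(Fz/\sqrt D)$ with $F$ held fixed. Statements at fixed $N$ require only a finite second moment.

A subset of $\mathbb R^N$ is *separated* if its points are at mutual distance greater than $\sqrt N$. Let $\Delta_N$ be the optimal sphere packing density, and set
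$$\kappa_N=\frac1N\log(2^N\Delta_N),\qquad \kappa=\limsup_{N\to\infty}\kappa_N .$$
Minkowski's bound is $\kappa_N\ge0$. Its known improvements are subexponential [13, 14], and the upper bounds [12, 15] leave an exponential gap. Whether $\kappa=0$ is open. Torquato and Stillinger [16] conjecture that $\kappa>0$.

## 3 Diffusion Models

### 3.1 The Empirical Score

Let $\xi^1,\dots,\xi^P$ be the training points and $\gamma_t$ the density of $\mathcal N(0,tI_N)$. Set $p_t=p_0*\gamma_t$ and $p_t^{emp}(x)=P^{-1}\sum_\mu\gamma_t(x-\xi^\mu)$. The empirical score is
$$\nabla\log p_t^{emp}(x)=\sum_\mu w^t_\mu(x)\,\frac{\xi^\mu-x}{t},\qquad w_\mu^t(x)=\frac{\gamma_t(x-\xi^\mu)}{\sum_\nu\gamma_t(x-\xi^\nu)} .$$
The exact reverse process ends at a uniformly chosen training point $\xi^J$, and at time $t$ it can be written $x_t=\xi^J+\sqrt t\,\omega$. It has collapsed when $w^t_J(x_t)$ is close to 1.

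### 3.2 Collapse, Onset and Copying

Let $b_t(x)=p_0(B(x,\sqrt{Nt}))$ and
$$\Phi_X(\lambda)=-\frac1N\log\mathbb E_{X'}e^{-\lambda\|X-X'\|^2},\qquad\varphi(\lambda)=\mathbb E\,\Phi_X(\lambda).$$
With $I$ denoting mutual information, define three non-increasing functions:
$$\alpha_c(t)=\frac1N I(X;X+\sqrt t\,\omega),\qquad \alpha_o(t)=\varphi\Big(\frac1{2t}\Big),\qquad \alpha_n(t)=-\frac1N\mathbb E\log b_t(X).$$
A bar on these functions denotes the upper limit as $N\to\infty$. For $\alpha>0$ and $\bullet\in\{c,o,n\}$, put
$$t_\bullet=\inf\{t>0:\bar\alpha_\bullet(t)\le\alpha\}.$$
The conditions $\alpha=\bar\alpha_c(t)$ and $\alpha=\bar\alpha_o(t)$ are the collapse and onset criteria of [1].

To interpret $t_n$, note that a fresh sample $X$ has a training point within distance $\sqrt{Nt}$ with probability $1-(1-b_t(X))^P$. When $N^{-1}\log b_t(X)$ concentrates, this jumps from 0 to 1 at $\alpha=\alpha_n(t)$. A generated sample is at distance about $\sqrt{Nt}$ from $\xi^J$, so for $t<t_n$ it is closer to the training set than fresh data. We call $t_n$ the *copying time*. Since time runs backwards, copying before collapse means $t_n>t_c$.

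## 4 The Random Energy Model Formalism

The REM formalism obtains the entropy of the energy levels by Legendre transform of a self-averaging generating function. We use the usual Gärtner–Ellis hypothesis for this step.

**Definition.** A data model is *regular* if, for each $\lambda>0$, $\Phi_X(\lambda)$ converges in probability to a constant $\bar\varphi(\lambda)$, and $\bar\varphi$ is differentiable on $(0,\infty)$.

Data made of i.i.d. blocks of fixed size are regular, as are linear hidden manifolds. For non-linear manifolds, the validity of the Legendre transform is a working assumption of [1], and we do not prove it here.

**Lemma 1.** *For regular data, $\varphi\to\bar\varphi$ and*
$$t_n=\sup_{\lambda>0}\frac{\bar\varphi(\lambda)-\alpha}{\lambda}.\tag{1}$$

The proof is a standard tilting argument, given in Appendix A.

## 5 Memorization in Generative Diffusion

Regularity is not assumed in this section.

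### 5.1 Collapse Time and Packing Density

**Theorem 1.** *Let $C$ be the least constant such that $t_n\le C\,t_c$ for every data model and every $\alpha>0$. Then*
$$e^{2\kappa}\le C\le\min\Big\{(1+\sqrt{2\kappa})^4,\ \frac74\Big\}.$$
*In particular, $t_n\le t_c$ holds for all data if and only if $\Delta_N=2^{-N+o(N)}$.*

The comparison can also be made between sample sizes, in each fixed dimension. Let
$$\Gamma_N=\sup_{p_0,\,t}\,[\alpha_n(t)-\alpha_c(t)].$$
This is the largest gap, in the exponent, between the number of samples needed to avoid copying and the number needed to avoid collapse.

**Theorem 2.** *For every $N$, with $\ell_N=\kappa_N+N^{-1}\log(3\sqrt N)$,*
$$\kappa_N\le\Gamma_N\le\ell_N+\sqrt{2\ell_N}+\frac1N .$$

### 5.2 Reduction to Separated Data

Let $h_N(t)$ be the supremum of the conditional entropy $H(X\mid X+\sqrt t\,\omega)$ over laws with finite separated support. It is non-decreasing in $t$.

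**Lemma 2.** *For all $s,t>0$, $\ \sup_{p_0}[\alpha_n(s)-\alpha_c(st)]=h_N(t)/N$. In particular $N\Gamma_N=h_N(1)$.*

*Proof.* By scaling, take $s=1$. Write $b=b_1$, and let $I(p)$ be the mutual information at noise $t$ when the input has law $p$. For a law with finite separated support, $N\alpha_n(1)=H(X)$. This gives the inequality $\ge$.

For the converse we use Matérn's thinning [17]. Draw $X_1,X_2,\dots$ independently from $p_0$. Keep $X_j$ if it is farther than $\sqrt N$ from all of $X_1,\dots,X_{j-1}$. The kept points form a separated set $A$. Since $b>0$ almost everywhere for $p_0$, every measurable $\psi\ge0$ satisfies
$$\mathbb E\sum_{x\in A}\psi(x)=\sum_{j\ge1}\int\psi\,(1-b)^{j-1}dp_0=\int\frac{\psi}{b}\,dp_0.\tag{2}$$

Suppose first that $p_0$ has compact support, so that $|A|$ is bounded. Put
$$M=\sum_{x\in A}b(x),\qquad \hat p=\frac1M\sum_{x\in A}b(x)\,\delta_x .$$
By (2), $\mathbb EM=1$ and $\mathbb E[M\hat p]=p_0$. Thus $p_0$ is a mixture of laws with separated support. Mutual information is concave in the input law, so
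$$I(p_0)\ge\mathbb E[M\,I(\hat p)]\ge\mathbb E[M\,H(\hat p)]-h_N(t).$$
By (2) and Jensen's inequality,
$$\mathbb E[M\,H(\hat p)]=\mathbb E\sum_{x\in A}b(x)\log\frac1{b(x)}+\mathbb E[M\log M]\ge N\alpha_n(1).$$

For general $p_0$, condition on $B(0,R)$, which has mass $\pi_R$. The conditioned law has mutual information at most $I(p_0)/\pi_R$, by concavity, and ball masses at most $b/\pi_R$. Apply the compact case and let $R\to\infty$. ∎

The next lemma is proved in Appendices B, C and D.

**Lemma 3.**

1. $h_N(1)\le1+N\ell_N+N\sqrt{2\ell_N}$.
2. $h_N(c^{-2})\le2+c(1+\sqrt N)$ *for* $c=1+2\Gamma_N$.
3. $h_N(t)=O(1)$ *for each fixed* $t<4/7$.

*Proof of Theorems 1 and 2.* Lemmas 2 and 3(1) give the upper bound on $\Gamma_N$. It follows that
$$\limsup_N\,(1+2\Gamma_N)\le1+2\kappa+2\sqrt{2\kappa}=(1+\sqrt{2\kappa})^2 .$$
By Lemma 3(2) and 3(3), $h_N(t)=o(N)$ whenever $t<(1+\sqrt{2\kappa})^{-4}$ or $t<4/7$. For such $t$, Lemma 2 gives $\bar\alpha_n(s)\le\bar\alpha_c(st)$ for all $s$. Hence $C\le1/t$.

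For the lower bounds, fix $S>1$ and $\eta\in(0,1)$. Take a nearly optimal periodic packing by balls of diameter slightly above $\sqrt N$. Averaging over its translates gives a separated set $A\subset B(0,\sqrt{NS})$ with
$$|A|\ge(1-\eta)\,e^{N\kappa_N}S^{N/2}.$$
Let $p_0$ be uniform on $A$. Then
$$\alpha_n(1)=\frac1N\log|A|,\qquad\alpha_c(t)\le\frac12\log\Big(1+\frac St\Big),\tag{3}$$
where the inequality is the capacity bound for the Gaussian channel. Taking $t=1$, $S\to\infty$ and $\eta\to0$ gives $\Gamma_N\ge\kappa_N$.

Finally, given $t>e^{-2\kappa}$, choose $S$ large and then $\alpha$ with
$$\tfrac12\log(1+S/t)<\alpha<\kappa+\tfrac12\log S .$$
By (3), $t_c\le t$ and $t_n\ge1$. Hence $C\ge1/t$. ∎

### 5.3 Collapse onto Individual Training Points

The times above are defined through averages. The same bound holds for the actual weights of any fixed dataset, of any size. Let $\delta_\mu=N^{-1}\min_{\nu\ne\mu}\|\xi^\mu-\xi^\nu\|^2$.

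**Theorem 3.** *For any $\xi^1,\dots,\xi^P\in\mathbb R^N$ and $t,\epsilon>0$,*
$$\mathbb P\Big[\delta_J>(1+2\Gamma_N+6\epsilon)^2\,t\ \text{ and }\ w_J^t(x_t)<1-e^{-\epsilon N}\Big]\le e^{-\epsilon N}+\frac1{\epsilon^2N}.$$

The proof is in Appendix C. If $\kappa=0$, almost every trajectory has therefore collapsed once $t$ is slightly below the value $\delta_J$ of its own endpoint.

In coding terms, **$\kappa=0$ if and only if, for each $t<1$, every sequence of finite separated codes has vanishing average error probability under Gaussian noise of variance $t$.** One direction is Theorem 3. The other is (3) together with Fano's inequality.

### 5.4 Onset Time

The comparison with the onset time does not depend on $\kappa$.

**Proposition 4.** *For every data model, $t_n\le\frac2e\,t_o$.*

The proof is in Appendix D.

## 6 Generalization in Generative Diffusion

### 6.1 Data That Never Copy before Collapsing

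The packing density enters Theorem 2 because $\alpha_n$ is defined by a hard ball. For the Gaussian weight of the REM, which is positive definite, there is no loss.

**Theorem 5.** *For every $N$, every $p_0$ and all $\lambda,t>0$,*
$$\varphi(\lambda)\le\alpha_c(t)+\lambda t.\tag{4}$$
*Consequently $t_n\le t_c$ for every regular data model.*

*Proof.* Let $k(v)=e^{-\lambda\|v\|^2}$, $Z=\sqrt t\,\omega$ and $Y=X+Z$. Define
$$a=(k*p_0)^{-1/2},\qquad\tilde a(y)=\mathbb E[a(X)\mid Y=y],\qquad T(x,y)=a(x)\,\tilde a(y)\,k(x-y).$$
Write $k=\psi*\psi$ with $\psi$ a centered Gaussian function, and let $\Psi=\psi*(a\,p_0)$. By Tonelli and Cauchy–Schwarz,
$$\mathbb E\,T(X',Y)=\mathbb E[a(X')a(X)k(X'-X-Z)]=\mathbb E_Z\int\Psi(u)\Psi(u-Z)\,du\le\|\Psi\|_2^2 .$$
By symmetry and $2aa'\le a^2+a'^2$,
$$\|\Psi\|_2^2=\mathbb E[a(X)a(X')k(X-X')]\le\mathbb E[a(X)^2k(X-X')]=1 .$$
The Gibbs variational inequality, followed by Jensen's inequality for $\tilde a$, gives
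$$I(X;Y)\ge\mathbb E\log T(X,Y)\ge2\,\mathbb E\log a(X)-\lambda Nt=N\varphi(\lambda)-\lambda Nt.$$
This is (4). For regular data, $\bar\alpha_c(t)\le\alpha$ now implies $\bar\varphi(\lambda)\le\alpha+\lambda t$ for all $\lambda$. Then $t_n\le t$ by (1). ∎

Inequality (4) is sharp: equality is approached at $\lambda=1/2t$ by Gaussians of large variance. It complements the bounds $\varphi(1/8t)\le\alpha_c(t)\le\varphi(1/2t)$ of Kolchinsky and Tracey [20] for finite mixtures. The use of a positive definite kernel follows the positivity proof for Sinkhorn divergences [21]. Kontoyiannis and Zamir [22] obtained the rate $\alpha_c(t)$ at distortion $t$ for entropy-coded Gaussian codebooks, whereas the codebook here is drawn from the data.

**Proposition 6.** *If $p_0$ is log-concave, then $(N-1)\,\alpha_n(t)\le N\alpha_c(t)+\log N$. Hence $t_n\le t_c$ for log-concave data models, regular or not.*

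*Proof.* Let $U(x,y)=p_0(B(y,\|y-x\|))$. For each $y$ we have $\mathbb P[U(X',y)\le s]\le s$. With $\theta=1-1/N$ this gives $\mathbb E\,U(X',Y)^{-\theta}\le N$, and the Gibbs inequality yields
$$-\theta\,\mathbb E\log U(X,Y)\le I(X;Y)+\log N .$$
By log-concavity, $(y,r)\mapsto\log p_0(B(y,r))$ is concave. Jensen's inequality in $Z$, with $\mathbb EZ=0$ and $\mathbb E\|Z\|\le\sqrt{Nt}$, gives $\mathbb E_Z\log U(X,X+Z)\le\log b_t(X)$. ∎

### 6.2 Generalization Time

In our notation, the REM expression used in [1] for the time-dependent part of the KL divergence is
$$\tilde D(t)=\alpha+\frac12\log(2\pi t)+\frac1{2t}\sup_{0<\lambda\le1/2t}R(\lambda),\qquad R(\lambda)=\frac{\bar\varphi(\lambda)-\alpha}{\lambda}.$$
Let $t_g$ be its smallest minimizer. The same quantity for the true score is $\tilde D_\infty(t)=\frac12\log(2\pi t)+\bar\varphi(1/2t)$.

**Corollary 7.** *Take regular data with $t_n>0$ and with a condensation point $\lambda_*$, that is, a solution of $\bar\varphi(\lambda_*)-\lambda_*\bar\varphi'(\lambda_*)=\alpha$. If $\tilde D_\infty$ is non-decreasing, then $t_g=t_n\le t_c$.*

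*Proof.* The minimizer is identified as in [4]. By concavity of $\bar\varphi$, the function $R$ is non-decreasing up to $\lambda_*$ and non-increasing afterwards. Therefore $t_n=R(\lambda_*)=\bar\varphi'(\lambda_*)$, and
$$\tilde D(t)=\begin{cases}\alpha+\frac12\log(2\pi t)+\dfrac{t_n}{2t},&t\le1/2\lambda_*,\\[4pt] \tilde D_\infty(t),&t\ge1/2\lambda_* .\end{cases}$$
Monotonicity of $\tilde D_\infty$ means $\bar\varphi'(\lambda)\le1/2\lambda$, so $t_n\le1/2\lambda_*$. Hence $\tilde D$ decreases strictly up to $t_n$ and is non-decreasing afterwards. Theorem 5 concludes the proof. ∎

For arbitrary data the optimal stopping time need not equal $t_n$. Take
$$p_0=(1-\tfrac1N)\,\mathcal N(0,I_N)+\tfrac1N\delta_0,$$
for which $t_c\le1/(e^{2\alpha}-1)$. With high probability, at least a fraction $1/2N$ of the training points lie at the origin. The test loss $-N^{-1}\log p_t^{emp}(X)$ at $t=1$ is then at most $\frac12\log(2\pi e)+o(1)$.

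For fixed $t\ne1$, Markov's inequality gives $p_t^{emp}(X)\le Np_t(X)$ with high probability. The loss is then at least
$$\min_{s\in\{t,1+t\}}\Big[\frac12\log(2\pi s)+\frac1{2s}\Big]-o(1),$$
and this minimum exceeds $\frac12\log(2\pi e)$. The typical loss is thus smallest at $t=1$, which exceeds $t_c$ when $\alpha>\frac12\log2$. Here the noise spreads a rare cluster over the whole target. This is why we pose the general question for $t_n$.

## 7 Conclusions

The order of copying and collapse can be summarized as follows.

- For regular data and for log-concave data, $t_n\le t_c$. Under the hypotheses of Corollary 7, the order $t_g\le t_c$ found in [1] therefore needs no manifold structure.
- For all data, $t_n\le\frac74t_c$ and $t_n\le\frac2et_o$.
- Data that copy before they collapse exist if and only if sphere packings beat Minkowski's bound exponentially in infinitely many dimensions.

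We have not decided whether $\kappa=0$, and for $\kappa>0$ the bounds of Theorem 1 do not match. A single data model with $t_n>t_c$ would prove $\kappa>0$. By Theorem 5, such a model cannot be regular.

## Appendix A. Copying Time: Proof of Lemma 1

*Uniform integrability.* Tile $\mathbb R^N$ by cubes of side $\sqrt t$, indexed by $j\in\mathbb Z^N$. Let $m(j)$ be their masses and $j(X)$ the index of the cube containing $X$. Then $b_t(X)\ge m(j(X))$.

The weights $q(j)=\prod_i[4(1+j_i^2)]^{-1}$ sum to at most 1, so $\mathbb P[m(j(X))<e^{-s}q(j(X))]\le e^{-s}$. Also $-N^{-1}\log q(j)\le\log4+\log(1+\|j\|^2/N)$. Hence $-N^{-1}\log b_t(X)$ is bounded in $L^2$.

*Lower bound.* We have
$$0\le\Phi_X(\lambda)\le\lambda t-N^{-1}\log b_t(X).$$
This shows that $\varphi\to\bar\varphi$ and that $\bar\alpha_n(t)\ge\bar\varphi(\lambda)-\lambda t$. Writing $t_*$ for the right side of (1), we get $t_n\ge t_*$.

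*Upper bound.* Tilt the law of $X'$ by $e^{-\lambda\|X-X'\|^2}$, and let $V=\|X-X'\|^2/N$. Under the tilt, $N^{-1}\log\mathbb Ee^{\eta NV}$ tends in probability to $\bar\varphi(\lambda)-\bar\varphi(\lambda-\eta)$ for $|\eta|<\lambda$. By Chernoff's bound, $V$ concentrates at $\bar\varphi'(\lambda)$. Undoing the tilt and using uniform integrability gives
$$\bar\alpha_n(t)\le\bar\varphi(\lambda)-\lambda\bar\varphi'(\lambda)\qquad\text{whenever }\bar\varphi'(\lambda)<t.\tag{5}$$

Let $t>t_*$. The function $\bar\varphi$ is concave, non-decreasing and $C^1$, and $\bar\varphi(\lambda)\le\alpha+\lambda t_*$. If $\bar\varphi'\le t_*$ everywhere, let $\lambda\to0$ in (5). Otherwise, since $\bar\varphi'(\infty)\le t_*$, apply (5) at a point where $\bar\varphi'\in(t_*,t)$. In both cases $\bar\alpha_n(t)\le\alpha$. ∎

## Appendix B. Collapse Time: Proof of Lemma 3(1)

Let $X$ have positive weights $p_x$ on a finite separated set $A$. Let $Y=X+\omega$, and let $w_x(y)$ be the posterior. Put $r=\sqrt N$, $B=B(0,r)$ and $L=N\ell_N$.

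### B.1 Excluded Volume

Every finite separated set $A'$ satisfies
$$\operatorname{vol}(A'+B)\ge e^{-N\kappa_N}|A'|\operatorname{vol}(B).\tag{6}$$
This is the averaging argument of [11], which we repeat. In a large flat torus $\mathbb T$, take a set $\Pi$ of maximal cardinality with mutual distances at least $r$. From any translate of $\Pi$, delete the points lying in $A'+B$ and insert $A'$. Mutual distances remain at least $r$, so at least $|A'|$ points were deleted.

Averaging over translates gives $|A'|\le|\Pi|\operatorname{vol}(A'+B)/\operatorname{vol}(\mathbb T)$. Since $\Pi$ defines a periodic packing, $|\Pi|\,2^{-N}\operatorname{vol}(B)\le\Delta_N\operatorname{vol}(\mathbb T)$. This proves (6).

On $B$ we have $\gamma_1\ge(2\pi e)^{-N/2}$. Stirling's formula gives $\operatorname{vol}(B)\ge(2\pi e)^{N/2}/(3\sqrt N)$. Applying (6) to the level sets of $p$,
$$\mathbb E\max_xw_x(Y)=\int\max_xp_x\gamma_1(y-x)\,dy\ge(2\pi e)^{-N/2}\int_0^\infty\operatorname{vol}\big(\{x:p_x>s\}+B\big)\,ds\ge e^{-L}.\tag{7}$$

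### B.2 One Point of Low Entropy

The left side of (7) may be dominated by rare noise and by rare points. We first deal with the noise. The function
$$f_x(\omega)=-\log w_x(x+\omega)=\log\sum_{x'}\frac{p_{x'}}{p_x}\,e^{\langle\omega,x'-x\rangle-\|x'-x\|^2/2}\tag{8}$$
is convex and Lipschitz. Its gradient is $m(x+\omega)-x$, where $m$ is the posterior mean.

For such a function $f$ and any $\theta>0$, an inequality of Bobkov and Götze [19] states that
$$\log\mathbb Ee^{-\theta f}\le-\theta\,\mathbb Ef+\frac{\theta^2}2\mathbb E\|\nabla f\|^2.\tag{9}$$
To check it, let $\omega'$ have density proportional to $e^{-\theta f}\gamma_1$, with relative entropy $D$ to $\gamma_1$. The left side of (9) equals $-\theta\mathbb Ef(\omega')-D$. Talagrand's inequality [18] provides a coupling with $\mathbb E\|\omega-\omega'\|^2\le2D$. Convexity gives $\mathbb Ef(\omega')\ge\mathbb Ef-(2D\,\mathbb E\|\nabla f\|^2)^{1/2}$. Maximizing over $D$ yields (9).

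By (7) and Jensen's inequality,
$$\sum_xp_x\,\mathbb Ee^{-\theta f_x}=\mathbb E\sum_xw_x(Y)^{1+\theta}\ge e^{-(1+\theta)L}.$$
So some $x\in A$ has $\mathbb Ee^{-\theta f_x}\ge e^{-(1+\theta)L}$. By (9), this point satisfies
$$\mathbb Ef_x\le\Big(1+\frac1\theta\Big)L+\frac\theta2\,\mathbb E\|m(x+\omega)-x\|^2.\tag{10}$$

### B.3 Peeling

Remove a point satisfying (10), renormalize the weights, and repeat. This orders $A=\{x_1,\dots,x_n\}$ so that each $x_k$ satisfies (10) for the prior restricted to $\{x_1,\dots,x_k\}$.

Write $w_k=w_{x_k}(Y)$ and $W_k=\sum_{j\le k}w_j$. For the restricted prior, the posterior of $x_k$ is $w_k/W_k$, and the posterior mean is $m_k=W_k^{-1}\sum_{j\le k}w_jx_j$. Averaging (10) over $k$ with weights $p_{x_k}$ gives
$$H(X\mid Y)\le\mathbb E\sum_kw_k\log\frac1{W_k}+\Big(1+\frac1\theta\Big)L+\frac\theta2\,\mathbb E\sum_kw_k\|x_k-m_k\|^2 .$$
For any ordering,
$$\sum_kw_k\log\frac1{W_k}\le\int_0^1\log\frac1u\,du=1.\tag{11}$$
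Let $V_k=\min_z\sum_{j\le k}w_j\|x_j-z\|^2$. The minimum is attained at $m_k$, so $V_k\ge V_{k-1}+w_k\|x_k-m_k\|^2$. Summing over $k$,
$$\mathbb E\sum_kw_k\|x_k-m_k\|^2\le\mathbb EV_n\le\mathbb E\|X-Y\|^2=N .$$
The choice $\theta=\sqrt{2L/N}$ gives $H(X\mid Y)\le1+L+\sqrt{2NL}$. ∎

## Appendix C. From Entropy to Time: Proofs of Lemma 3(2) and Theorem 3

Take finitely many points $\xi^\mu$ with positive weights $p_\mu$. Let $J\sim p$, and let $w^t_\mu$ be the posterior at noise $t$. Let $\mathcal I=\{\mu:\delta_\mu>1\}$. As in (8), put $f_\mu(\omega)=-\log w_\mu^1(\xi^\mu+\omega)$, and let $e_\mu=\mathbb Ef_\mu$. We need three facts.

**(a)** For $s\ge0$, $\ \mathbb P[J\in\mathcal I,\ e_J>N\Gamma_N+s]\le e^{-s}$.

Let $E$ be the set of such indices, suppose its weight $\pi$ is positive, and put $W_E=\sum_{\mu\in E}w^1_\mu(\xi^J+\omega)$. Conditionally on $J\in E$, the support is separated and the posterior is $w^1_\mu/W_E$. Moreover $\mathbb E[1/W_E\mid J\in E]=1/\pi$. Hence
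$$N\Gamma_N+s<\mathbb E[f_J\mid J\in E]\le h_N(1)+\log\frac1\pi ,$$
and $h_N(1)=N\Gamma_N$ by Lemma 2.

**(b)** $\mathbb E(f_J-e_J)^2\le N$.

By the Gaussian Poincaré inequality, the left side is at most $\mathbb E\|\nabla f_J\|^2$. This is the mean squared error of the posterior mean, which is at most $\mathbb E\|\omega\|^2$.

**(c)** Let $c\ge1$, $t=c^{-2}$, and $W_\mu=\sum_{\nu:\,p_\nu\ge p_\mu}w_\nu^t$. For $\mu\in\mathcal I$, at the point $\xi^\mu+\omega/c$,
$$\frac{W_\mu}{w^t_\mu}\le1+\exp\Big(c\Big[f_\mu(\omega)-\frac{(c-1)N}2\Big]\Big).$$

With $v=\xi^\nu-\xi^\mu$, the term $\nu\ne\mu$ on the left equals
$$\frac{p_\nu}{p_\mu}\,e^{c\langle\omega,v\rangle-c^2\|v\|^2/2}\le\Big(\frac{p_\nu}{p_\mu}\,e^{\langle\omega,v\rangle-\|v\|^2/2}\Big)^{c}e^{-c(c-1)N/2},$$
because $p_\nu\ge p_\mu$ and $\|v\|^2>N$. Now sum over $\nu$, using $\sum z_\nu^c\le(\sum z_\nu)^c$.

*Proof of Lemma 3(2).* For separated support, every index lies in $\mathcal I$. Ordering the points by decreasing weight, (11) gives $\mathbb E\log(1/W_J)\le1$. With $c=1+2\Gamma_N$, fact (c) bounds the conditional entropy by
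$$1+\log2+c\,\mathbb E(f_J-N\Gamma_N)_+ .$$
By (a) and (b), the last expectation is at most $1+\sqrt N$. ∎

*Proof of Theorem 3.* The weights are uniform, so $W_\mu=1$. Put $c=1+2\Gamma_N+6\epsilon$ and rescale so that $t=c^{-2}$. By (a) and (b), outside an event of probability at most $e^{-\epsilon N}+1/(\epsilon^2N)$, the condition $J\in\mathcal I$ implies $f_J\le N(\Gamma_N+2\epsilon)$. Fact (c) then gives $1/w_J^t\le1+e^{-\epsilon N}$. ∎

## Appendix D. Unconditional Constants

### D.1 Counting Neighbours

Let $M_N(u)$ be the largest size of a separated set in a ball of radius $\sqrt{Nu}$. The classical averaging over spherical caps (see [12, 23]) gives
$$M_N(u)\le2(N+2)^2\max(1,2u)^{N/2},\tag{12}$$
and, for all large $N$ and all $u\ge1$,
$$M_N(u)\le(7u/4)^{N/2}.\tag{13}$$

Indeed, lift the points vertically to the sphere of radius $\sqrt{Nu}$ in $\mathbb R^{N+1}$. Distances do not decrease. For $u_0\le u$, a minor cap with base radius $\sqrt{Nu_0}$ lies in a ball of that radius. By projection onto its base, it has relative area at least $(u_0/u)^{N/2}/(2N+2)$. Some such cap contains at least this fraction of the points.

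For $u_0=1/2$, the points in that ball make pairwise obtuse angles at its center, so there are at most $N+2$ of them. With monotonicity in $u$, this gives (12). For $u_0=1$ the angles exceed $60^\circ$. The Kabatiansky–Levenshtein bound [12] on kissing numbers then allows at most $2^{(0.402+o(1))N}$ points. Since $2^{0.804}<7/4$, this gives (13).

### D.2 Proof of Lemma 3(3)

We use the sphere-type union bound of channel coding. Let $Z=\sqrt t\,\omega$ and $Y=X+Z$. Let $K$ be the number of support points in $B(Y,\|Z\|)$. Almost surely $(Y,K)$ determines $X$. Comparison with the law $6/(\pi^2k^2)$ gives
$$H(X\mid Y)\le H(K)\le1+2\,\mathbb E\log K .$$

Fix $s\in(t,4/7)$. By (13) and Gaussian tails, the event $\|Z\|^2>Ns$ contributes $o(1)$ to $\mathbb E\log K$.

Now condition on $X$ and on a value of $\|Z\|^2$ at most $Ns$. A point $X+v$ is counted in $K$ when $\langle Z,v\rangle\ge\|v\|^2/2$. This puts the direction of $Z$ in a cap of relative area at most $(1-\|v\|^2/4Ns)_+^{(N-1)/2}$.

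Group the points into shells $j<\|v\|^2\le j+1$ with $N\le j<4Ns$. By (13) and the inequality $u(1-u/4s)\le s$, each shell contributes at most $4(7s/4)^{(N-1)/2}$ to the conditional mean of $K$. That mean is therefore $1+o(1)$, uniformly in the law of $X$. Jensen's inequality concludes the proof. ∎

### D.3 Onset Time: Proof of Proposition 4

Let $k(v)=e^{-\|v\|^2/e}$, and let $A$ be the random separated set in (2), drawn independently of $X'$. By Jensen's inequality and (2),
$$e^{N[\alpha_n(1)-\alpha_o(e/2)]}\le\mathbb E\frac{k(X-X')}{b_1(X)}=\mathbb E\sum_{x\in A}k(x-X')\le\frac Ne\int_0^\infty e^{-Nu/e}M_N(u)\,du .$$
The function $\max(1,2u)\,e^{-2u/e}$ is at most 1 and has an integrable square root. By (12), the right side is $O(N^3)$. Scaling gives $\bar\alpha_n(t)\le\bar\alpha_o(et/2)$ for all $t$, and so $t_n\le\frac2et_o$. ∎

## References

[1] B. Achilli, L. Ambrogioni, C. Lucibello, M. Mézard, E. Ventura. Memorization and generalization in generative diffusion under the manifold hypothesis. arXiv:2502.09578.

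[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.

[3] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.* 15, 9957 (2024).

[4] G. Biroli, M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807.

[5] A. J. George, R. Veiga, N. Macris. Analysis of diffusion models for manifold data. arXiv:2502.04339.

[6] H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.

[7] C. Merger, S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390.

[8] C. Meehan, K. Chaudhuri, S. Dasgupta. A non-parametric test to detect data-copying in generative models. AISTATS 2020.

[9] Y. Blau, T. Michaeli. Rethinking lossy compression: the rate-distortion-perception tradeoff. arXiv:1901.07821.

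[10] D. Kougang-Yombi, J. Hązła. Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance. arXiv:2604.02994.

[11] U. Betke, M. Henk, J. M. Wills. Finite and infinite packings. *J. Reine Angew. Math.* 453, 165–191 (1994).

[12] G. A. Kabatiansky, V. I. Levenshtein. Bounds for packings on the sphere and in space. *Probl. Peredachi Inf.* 14, 3–25 (1978).

[13] B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042.

[14] N. Gargava, M. Gröbner, M. Simkin. A cyclotomic gluing construction for lattice sphere packings. arXiv:2610.12619.

[15] N. Zubrilina. Beyond Cohn–Elkies. arXiv:2612.31342.

[16] S. Torquato, F. H. Stillinger. New conjectural lower bounds on the optimal density of sphere packings. *Exp. Math.* 15 (2006).

[17] B. Matérn. *Spatial Variation* (1960).

[18] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6 (1996).

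[19] S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163 (1999).

[20] A. Kolchinsky, B. D. Tracey. Estimating mixture entropy with pairwise distances. arXiv:1706.02419.

[21] J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS 2019.

[22] I. Kontoyiannis, R. Zamir. Mismatched codebooks and the role of entropy-coding in lossy data compression. arXiv:cs/0511009.

[23] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2 (1955).
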